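# Two-Sided Spectral Bounds for All Time Intervals of a Dynamic Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can we know the spectral gaps of all time intervals of a network, in about the time it takes to read it? DiTursi, Ghosh and Bogdanov prune the search for temporal communities with a composite lower bound on these gaps. On $n$ nodes, their bound can be too small by a factor of $n/2$. We give composite bounds that are accurate on every interval.

For a network with $m$ interactions and $T$ timestamps, we bound all $\Theta(T^2)$ gaps within a factor $1-\epsilon$ in total time $\tilde O(m+nT)$, for any fixed $\epsilon$. We also bound all of them within additive error $\epsilon$ in time $m\exp(O((\log\log m)^2/\sqrt\epsilon))$, however long and sparse the timeline is. This is $m^{1+o(1)}$ for $\epsilon=(\log m)^{-c}$ with any $c<2$. The exponent $2$ is optimal under either the 3SUM or the APSP hypothesis.

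## I. Introduction

*Which periods of a network's history can contain a well-separated community?* For one period, Cheeger's inequality reduces the question to the spectral gap of the graph that aggregates its interactions. The difficulty is that there are quadratically many periods. Extending a period can raise or lower its gap, so binary search does not apply.

The main theorem of DiTursi, Ghosh and Bogdanov [1] composes a bound from precomputed parts. If an interval $I$ is partitioned into $I_1,\dots,I_k$, then its gap satisfies

$$\lambda(I)\ \ge\ \sum_{i=1}^k\ \min_u\frac{vol(u,I_i)}{vol(u,I)}\ \lambda(I_i).\tag{1}$$

One unevenly active node can make this bound nearly zero. Let the snapshots alternate between two spanning stars with different centers, on $n\ge4$ nodes. Each star has gap $1$, and so does the sum of two consecutive stars. Composing those two snapshots by (1) gives $2/n$.

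We keep the idea of composing precomputed quantities, but change what is precomputed. We make three contributions.

- **All intervals in almost-linear time (Theorem 1).** We compute $m^{1+o(1)}$ numbers such that the gap of any interval is, up to additive error $\epsilon$, the minimum of $O(\log^2T)$ of them. There may be $\Theta(m^2)$ intervals, and the algorithm does not enumerate them.
- **Relative error at the cost of (1) (Theorem 3).** In time $\tilde O(m+nT)$ we obtain a bound between $(1-\epsilon)\lambda(I)$ and $\lambda(I)$ for every $I$. This is near-linear in the input whenever a typical snapshot involves a constant fraction of the nodes.
- **A matching limit (Theorem 4).** Under standard hypotheses, almost-linear time is impossible once $\epsilon$ is a small constant times $1/\log^2m$.

## II. Related work

**Temporal communities.** The objective and the pruning framework are from [1]. We know of no later strengthening of (1). Spectral methods for cuts that change over time [2] address a different objective. Bannister et al. [3] preprocess all time windows for combinatorial statistics such as the number of components, which detects only whether a gap is zero.

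**Sparsification** gives the strongest baseline that we know. A growing graph has a spectral sparsifier that changes only $\tilde O(n)$ times [4, 5]. Recomputing the gap after each change, for each start time, approximates all gaps in time $\tilde O(m+nT\min(n,T))$. Theorem 3 removes the factor $\min(n,T)$. Theorem 1 removes the whole second term for additive error.

**Dynamic algorithms** follow one sequence of graphs, whereas intervals form a two-parameter family. Adil and Saranurak [6] maintain an extreme eigenvalue under monotone updates, which the normalized gap does not have. Goranci et al. [7] maintain a polylogarithmic approximation of sparsest cut. For Theorem 3 we use the known technique of dividing time recursively while keeping vertex sparsifiers; see Chen et al. [8].

**Filters and sampling.** Chebyshev filtering is classical. Rational filtering of Schur complements appears in the eigensolver of Kalantzis, Xi and Saad [9]. Our filter has only negative real poles, so every matrix we approximate is a graph Laplacian. Random walks were used to sparsify matrix polynomials in [10], and sampling consistently by smallest random rank is due to Cohen [11].

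## III. Problem definition

A temporal graph has $n$ nodes, timestamps $0,\dots,T-1$, and $m$ *interactions*. An interaction is an edge with a timestamp and a weight in $[1,m^{O(1)}]$. Every node and timestamp occurs in some interaction. The graph $G^I$ is the sum of the interactions in $I=[s,t]$.

A node of a weighted graph $H$ is *active* if its weighted degree $d_u$ is positive. Put $vol(H)=\sum_ud_u$ and

$$L_H[f]=\sum_{uv}w_{uv}(f_u-f_v)^2,\qquad \mathrm{Var}_H[f]=\min_c\sum_ud_u(f_u-c)^2.$$

The *gap* $\lambda(H)\in[0,2]$ is the minimum of $L_H[f]/\mathrm{Var}_H[f]$ over $f$ of positive variance. It is the second eigenvalue of the normalized Laplacian on the active nodes. We write $\lambda(I)=\lambda(G^I)$.

As in [1], the temporal conductance $\phi(C,I)$ is $\eta(I)$ times the conductance of $C$ in $G^I$. Here $\eta$ is a positive nonincreasing function of the length of $I$, and intervals with infinite $\eta$ are ignored. Cheeger's inequality gives $\phi(C,I)\ge\eta(I)\lambda(I)/2$.

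**Problem 1 [All-interval spectral bounds].** Build a table that returns, for any $I$, a number $b(I)\le\lambda(I)$ that is close to $\lambda(I)$.

We count arithmetic operations, and $\tilde O$ hides powers of $\log m$. "With high probability" (w.h.p.) means with probability $1-m^{-c}$ for any prescribed constant $c$. Throughout, $1/m\le\epsilon\le1/2$.

## IV. Methods

Both constructions test whether a gap is above a threshold $\theta$. A filter magnifies eigenvalues below $\theta$ so strongly that we can afford to lose logarithmic factors when we split the test into reusable parts. The Appendix contains all proofs.

### A. Preliminaries

Write $A\approx_\xi B$ for $e^{-\xi}B\preceq A\preceq e^\xi B$. This relation is preserved by sums, principal submatrices, inverses and Schur complements. We use the following results, for matrices of size $m^{O(1)}$ and $\xi\le1/2$.

**Schur complements** [12, Thm. 2.2]. Given a connected graph with $k$ edges and a node set $K$, one can w.h.p. compute in time $\tilde O(k/\xi^2)$ a Laplacian with $\tilde O(|K|/\xi^2)$ edges that is $\approx_\xi$ the Schur complement onto $K$.

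**Solvers** [13, Thm. 3.1]. In the same time, one can w.h.p. construct and apply a symmetric operator that is $\approx_\xi$ the pseudoinverse of the Laplacian. The same holds for the inverse of a proper principal submatrix, by merging the deleted nodes into one.

**Concentration** [14]. Let $X_i$ be independent centered $k\times k$ matrices with $\|X_i\|\le\beta$. If $\sum\mathbb EX_iX_i^\top$ and $\sum\mathbb EX_i^\top X_i$ have norm at most $v$, then

$$\Pr\Big[\big\|\textstyle\sum X_i\big\|\ge\gamma\Big]\le2k\exp\big(-\gamma^2/(2v+2\beta\gamma/3)\big).$$

**Edge sampling** [14, 15]. The *leverage* of an edge is its weight times its effective resistance. Keep each edge independently with probability at least $\min(1,C\xi^{-2}\log m\cdot\text{leverage})$, for a large constant $C$, and divide its weight by that probability. W.h.p. the resulting Laplacian is $\approx_\xi$ the original.

**Power method** [16]. Using $O(\log m)$ products with $M$ and $M^\top$, one obtains w.h.p. a number in $[\|M\|/2,\|M\|]$.

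### B. Rectangle bounds for long timelines

View the interval $[s,t]$ as the point $(s,t)$. A *dyadic rectangle* is a product of two dyadic ranges of timestamps. Each point lies in $O(\log^2T)$ such rectangles.

**Theorem 1 [Rectangle composite bound].** *In time*

$$m\cdot\exp\!\big(O((\log\log m)^2/\sqrt\epsilon)\big)$$

*one can compute a family of dyadic rectangles $R$ and numbers $b_R$ such that, w.h.p., every interval satisfies*

$$\lambda(I)-\epsilon\ \le\ b(I):=\min_{R\ni I}b_R\ \le\ \lambda(I).$$

We estimate each row of a filtered random-walk matrix by short walks, coupled across intervals. Each sampled row is then constant on the cells of a small grid. Different nodes have different grids, and their common refinement may have quadratic size. We avoid forming it by assigning rows to dyadic rectangles and computing one norm per rectangle.

### C. Chain bounds for small gaps

Short walks cannot resolve very small gaps. To obtain relative error we use a rational filter.

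**Lemma 1 [Filter].** *Let $\theta>0$, $0<\delta<1$, $\rho\ge1$ and $p=\lceil3\delta^{-1/2}\ln(2\rho)\rceil$. There are explicit shifts $\sigma_0=\theta$ and $\sigma_1,\dots,\sigma_p\ge\theta$, and coefficients with $\sum_i|c_i|\le100^p$, such that*

$$\psi(\mu)=\sum_{i=0}^pc_i\frac{\mu+\theta}{\mu+\sigma_i}$$

*satisfies $\psi\ge\rho$ on $[0,\theta]$, $|\psi|\le1$ on $[(1+\delta)\theta,\infty)$, and $\psi\ge-1$ on $[0,\infty)$.*

A *piece* $(B,K)$ is a graph with a set of terminal nodes. A *step* $(B,K)\to(B',K')$ must satisfy three conditions:

- $B'=B+\Delta$, where all edges of $\Delta$ have both ends in $K$;
- $K'\subseteq K$;
- $B$ is empty or $vol(B')\le2\,vol(B)$.

A *chain* for $H$ is a sequence of steps that starts with an empty graph and ends at $(H,\emptyset)$.

Let $B^\sigma$ be $B$ with an extra node $o$, joined to each active node $u$ with weight $\sigma d_u$. Note that $(B+\Delta)^\sigma=B^\sigma+\Delta^\sigma$.

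We assign a score to each step. Let $U$ be the set of nodes of $K$ that are active in $B'$. If $U$ is empty, the score is $0$. Otherwise let $U_0=U\cap K'$, or any single node of $U$ if that intersection is empty. Put $J=(U\setminus U_0)\cup\{o\}$. Let $S_\sigma$ be the Schur complement of the Laplacian of $(B')^\sigma$ onto $U\cup\{o\}$. Define

$$\Gamma_\sigma=\big((S_\sigma)_{JJ}\big)^{-1},\qquad \Phi=\sum_{i=0}^pc_i\Gamma_{\sigma_i}-\frac{\psi(0)}{\theta\,vol(B')}e_oe_o^\top.$$

The *score* is $\|\Gamma_\theta^{-1/2}\Phi\,\Gamma_\theta^{-1/2}\|$. These matrices have dimension at most $|K|$, however large $B$ is.

**Theorem 2 [Chain composite bound].** *Take a chain of at most $h$ steps for a nonempty graph $H$, and use the filter with $\rho=66h/\delta$.*

1. *If $\lambda(H)\ge(1+\delta)\theta$, every step has score at most $1$.*
2. *If $\lambda(H)\le(1-\delta)\theta$, some step has score at least $10$.*

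Intervals with a common start can share most of their steps. This gives the following result.

**Theorem 3 [Relative composite bound].** *In time*

$$\tilde O(m)+nT\,(\epsilon^{-1}\log m)^{O(1/\sqrt\epsilon)}$$

*one can build a table with query time $O(\log m)$ such that, w.h.p., every interval satisfies*

$$(1-\epsilon)\lambda(I)\le b(I)\le\lambda(I).$$

### D. Bound, prune and sweep

Either table gives a community detection method.

1. Build the table. Put $\bar b=b+\epsilon$ for Theorem 1, or $\bar b=b/(1-\epsilon)$ for Theorem 3.
2. Find an interval $I$ minimizing $\eta(I)\sqrt{\bar b(I)}$.
3. Run one spectral sweep in $G^I$, obtaining a set $C$.
4. Exclude from further search every $I'$ with $\eta(I')b(I')/2\ge\phi(C,I)$.

**Corollary 1 [Community guarantee].** *Let an optimal community have interval $I^*$ and ordinary conductance $\varphi^*$ in $G^{I^*}$. W.h.p., no excluded interval contains a better community than $(C,I)$. With the table of Theorem 3,*

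$$\phi(C,I)\le(2+O(\epsilon))\,\eta(I^*)\sqrt{\varphi^*}.$$

*With the table of Theorem 1, the same holds with $\varphi^*+\epsilon/2$ in place of $\varphi^*$.*

*Complexity analysis.* The first table consists of rectangles. The second consists of runs of intervals with a common start and a common bound. Since $\eta$ is nonincreasing, Step 2 inspects only the longest interval of each rectangle or run. The survivors of Step 4 are described by one length threshold per rectangle or run. Step 3 costs $\tilde O(m/\epsilon)$. For fixed $\epsilon$, the method therefore has the cost of Step 1, up to logarithmic factors.

## V. Analytical evaluation

We compare worst-case guarantees and report no experiments.

### A. Pruning power and scalability

For fixed $\epsilon$, the methods compare as follows.

| Method | Time | Guarantee on each interval |
|---|---|---|
| Composite and group bounds [1] | $O(T)$ eigenvalues, plus $\tilde O(nT)$ | may lose a factor $n/2$ |
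| Sparsify and recompute, using [4, 5] | $\tilde O(m+nT\min(n,T))$ | factor $1-\epsilon$ |
| Theorem 3 | $\tilde O(m+nT)$ | factor $1-\epsilon$ |
| Theorem 1 | $m^{1+o(1)}$ | additive $\epsilon$ |

Given a community of value $\bar\phi$, Theorem 3 prunes every interval that exact computation of all gaps would prune against $\bar\phi/(1-\epsilon)$.

### B. Effect of the precision

Theorem 1 takes time $m^{1+o(1)}$ whenever $\epsilon=\omega((\log\log m)^4/\log^2m)$. This range is optimal up to the $\log\log m$ factors.

The *all-edges triangle problem* asks, for each edge of an $N$-edge graph, whether it lies in a triangle. It requires time $N^{4/3-o(1)}$ under either the 3SUM or the APSP hypothesis [17, 18].

**Theorem 4 [Precision threshold].** *There is a constant $c>0$ such that the all-edges triangle problem reduces, in near-linear time, to estimating the gaps of $N$ given intervals within additive error $c/\log^2m$, in a temporal graph with $m=\Theta(N)$ interactions. Under either hypothesis, preprocessing and answering $m$ queries at this precision therefore takes time $m^{4/3-o(1)}$.*

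## VI. Conclusions

The loss in the composite bound of [1] can be reduced from a polynomial factor to $1-\epsilon$, at the same cost up to logarithmic factors. With additive error, all intervals can be handled in almost-linear time, down to a conditionally optimal precision of about $1/\log^2m$.

Unlike (1), our tables are randomized and assume polynomially bounded weights. Their constants are large, and we do not claim practical speedups. It remains open whether relative error is achievable in time $m^{1+o(1)}$ when $nT$ is much larger than $m$.

## Appendix: Proofs

We may assume that the time bounds of Theorems 1 and 3 are at most $m^{10}$, since otherwise each interval can be processed directly. All union bounds below are therefore over polynomially many events.

### Proof of Theorem 1: Rectangle composite bound

Let $c$ be the middle timestamp. We handle the intervals containing $c$, then recurse on the timestamps before and after it. Each interval is handled once, and each interaction occurs in $O(\log T)$ subproblems.

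Fix a subproblem with $m'$ interactions, and hence at most $2m'$ nodes. Its intervals form a rectangle. Call an interaction *left* if its timestamp is at most $c$, and *right* otherwise. Order each side by increasing distance from $c$. Every interval contains a prefix of each side. A *breakpoint* is a cut of the $s$-axis or the $t$-axis between consecutive timestamps.

**Degree classes.** In a given interval, let $d_v^-$ and $d_v^+$ be the left and right degrees of an active node $v$. Its *class* is $a_v=\lfloor\log_2\max(d_v^-,d_v^+)\rfloor$, so

$$2^{a_v}\le d_v<2^{a_v+2}.$$

There are at most $\kappa=O(\log m)$ classes. Since $d_v^-$ and $d_v^+$ are monotone in $s$ and $t$ respectively, the activity and class of $v$ are constant on the cells of a grid with $O(\kappa)$ breakpoints.

**The matrix to be tested.** Put $\delta=\epsilon/2$, $h=(\lceil\log_2T\rceil+1)^2$ and $\rho=16\kappa^2h$. Choose $p=O(\log\log m/\sqrt\epsilon)$ with $(1+\sqrt\delta)^p\ge2\rho$. The thresholds $\theta$ are the multiples of $\delta$ in $(0,2]$. Define

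$$\chi(x)=\mathrm{Ch}_p\big((x+1+\theta+\delta)/2\big),$$

where $\mathrm{Ch}_p$ is the Chebyshev polynomial of degree $p$. Then $|\chi|\le1$ on $[-1,1-\theta-\delta]$. Also $\chi\ge\rho$ on $[1-\theta,1]$, because $\mathrm{Ch}_p(y)\ge\frac12(y+\sqrt{y^2-1})^p$ for $y\ge1$. The three-term recurrence shows that the absolute values of the coefficients of $\chi$ sum to at most $6^p$.

On the active nodes of $G^I$, let $P$ be the random-walk matrix, $D$ the degree matrix, and $\pi=d/vol(G^I)$. Set

$$F=\chi(P)-\chi(1)\mathbf 1\pi^\top,\qquad Z=D^{1/2}FD^{-1/2}.$$

The matrix $Z$ is symmetric. Its norm is $\max_{i\ge2}|\chi(1-\lambda_i)|$, where the $\lambda_i$ are the normalized Laplacian eigenvalues. Define

$$M_{uv}=2^{(a_u-a_v)/2}\,\mathbf 1[a_u\le a_v]\,F_{uv}.$$

Partition $M$ and $Z$ into blocks by class. For $a\le a'$, their $(a,a')$ blocks have norms within a factor $2$, since $\sqrt{d_v/2^{a_v}}\in[1,2)$. The norm of a $\kappa\times\kappa$ block matrix lies between its largest block norm and $\kappa$ times that value. By the symmetry of $Z$, we get $\|Z\|/(2\kappa)\le\|M\|\le2\kappa\|Z\|$. Hence

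$$\lambda(I)\ge\theta+\delta\ \Rightarrow\ \|M\|\le2\kappa,\qquad \lambda(I)\le\theta\ \Rightarrow\ \|M\|\ge8\kappa h.\tag{2}$$

**Sampling for all intervals at once.** A *sampler* for a list of weighted, timestamped items gives each item an independent exponential clock, with rate equal to its weight. In an interval, it selects the present item with the smallest clock. This item is distributed in proportion to weight.

Call an item a *record* if its clock is smaller than all earlier clocks on its side. Only records can be selected. The selection is constant on the cells of the grid that has one breakpoint per record.

The $i$th item on a side is a record with probability $w_i/(w_1+\dots+w_i)$. These events are independent, because the order of a set of exponential clocks is independent of their minimum. Their probabilities sum to $O(\log m)$. So w.h.p. every sampler has at most $g=O(\log m)$ records.

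The records can be generated without scanning the list. After a record with clock $x$, the following items of total weight $w$ contain no record with probability $e^{-xw}$. We locate the next record by binary search in precomputed prefix sums, and draw its clock conditioned to be below $x$. Thus a sampler costs $\tilde O(1)$.

A *walk tree* from $u$ has its root labelled $u$. Each tree node of depth less than $p$, with label $v$, gets a fresh sampler for the interactions at $v$. It has one child per record, labelled by that record's other endpoint. In any fixed interval where $u$ is active, following the selections gives an exact $p$-step random walk in $G^I$. Each tree also gets one sampler over all endpoints of all interactions, which gives an exact sample from $\pi$.

For each node $u$, generate $r=O(36^p\log m)$ independent trees. Replace row $u$ of each of $P^0,\dots,P^p,\mathbf 1\pi^\top$ by its empirical distribution. This defines an estimate $\tilde M$ of $M$ for every interval.

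**Accuracy.** Fix an interval and one kernel $K$ among these $p+2$. A sample $v\sim K(u,\cdot)$ contributes $Y_u/r$, where

$$Y_u=2^{(a_u-a_v)/2}\,\mathbf 1[a_u\le a_v]\,e_ue_v^\top.$$

We have $\|Y_u\|\le1$ and $\|\sum_u\mathbb EY_uY_u^\top\|\le1$. The matrix $\sum_u\mathbb EY_u^\top Y_u$ is diagonal, with entries at most $\sum_u4(d_u/d_v)K_{uv}=4$ by stationarity.

Apply the concentration bound to the centered samples, with norm bound $2/r$ and variance bound $4/r$. W.h.p. the error for this kernel is at most $6^{-p}/2$. The coefficients of the kernels in $F$ have total absolute value at most $2\cdot6^p$. A union bound now gives, for all intervals and thresholds,

$$\|\tilde M-M\|\le1.\tag{3}$$

**Composition.** For a node $u$, collect the breakpoints of all samplers in its trees. Add the class breakpoints of $u$ and of every node those samplers can select. This gives $(\log m)^{O(p)}$ breakpoints. On each cell of their grid, either $u$ is inactive, or row $u$ of $\tilde M$ is a fixed vector with at most $r(p+2)$ nonzero entries.

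Split each cell in which $u$ is active into $O(\log^2T)$ disjoint dyadic rectangles, and assign the row to each of them. Let $M_R$ consist of all rows assigned to $R$. We store only rectangles that receive a row.

For a given $I$, at most $h$ stored rectangles contain $I$, and their matrices partition the rows of $\tilde M$. Therefore

$$\|\tilde M\|/h\le\max_{R\ni I}\|M_R\|\le\|\tilde M\|.\tag{4}$$

Say that $R$ *passes* $\theta$ if the power-method estimate of $\|M_R\|$ is at most $3\kappa$. By (2)–(4), every $R\ni I$ passes when $\lambda(I)\ge\theta+\delta$. When $\lambda(I)\le\theta$, some $R\ni I$ has estimate at least $(8\kappa h-1)/(2h)>3\kappa$, and fails.

Let $b_R$ be the largest threshold such that $R$ passes it and all smaller ones, or $0$ if there is none. If $b(I)>0$, every $R\ni I$ passes $b(I)$, so $b(I)<\lambda(I)$. Every $R\ni I$ also passes all thresholds up to $\lambda(I)-\delta$, so $b(I)\ge\lambda(I)-2\delta$.

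The rows can be generated in time $m'(\log m)^{O(p)}$, and the power method is near-linear in their total size. Summing over thresholds and subproblems gives $m(\log m)^{O(p)}$. ∎

### Proof of Lemma 1: Filter

We use a classical Chebyshev–Markov rational function. Put $\omega=(1+\delta)\theta$. For $1\le i\le p$, let $k_i=2+i/p$ and $\sigma_i=\omega(k_i^2-1)$. Define

$$\beta(z)=\prod_{i=1}^p\frac{k_i+z}{k_i-z},\qquad \psi(\mu)=\frac{\beta(z)+\beta(-z)}2\quad\text{where }z^2=1-\mu/\omega.$$

For $\mu\ge\omega$, the number $z$ is imaginary, so $|\beta(\pm z)|=1$ and $|\psi|\le1$. For $0\le\mu\le\omega$, we can take $z\in[0,1]$, so $\psi>0$. For $\mu\le\theta$ we also have $z\ge\sqrt\delta/2$. Since $\ln\frac{k+z}{k-z}\ge2z/k$, this gives $\psi\ge\frac12e^{p\sqrt\delta/3}\ge\rho$.

By partial fractions, $\beta(z)=(-1)^p+\sum_i\alpha_i/(k_i-z)$, where

$$\alpha_i=2k_i\prod_{j\ne i}\frac{k_j+k_i}{k_j-k_i},\qquad |\alpha_i|\le\frac{6\,(6p)^{p-1}}{(i-1)!\,(p-i)!}\le6\cdot12^{p-1}e^p\le\frac{33^p}2.$$

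Thus $\psi(\mu)=(-1)^p+\sum_i\omega k_i\alpha_i/(\mu+\sigma_i)$. This has the required form with

$$c_i=-\frac{\omega k_i\alpha_i}{\sigma_i-\theta}\quad(i\ge1),\qquad c_0=(-1)^p-\sum_{i\ge1}c_i.$$

For $i\ge1$ we have $\sigma_i-\theta\ge2\omega$, so $|c_i|\le33^p$. The total is at most $1+2p\,33^p\le100^p$. ∎

### Proof of Theorem 2: Chain composite bound

Let $\nu(B,K)$ be the infimum of $L_B[f]/\mathrm{Var}_B[f]$ over $f$ that vanish on $K$ and have positive variance, with $\inf\emptyset=\infty$. For such $f$, a step leaves the numerator unchanged and does not decrease the denominator. So $\nu$ is nonincreasing along the chain, from $\infty$ to $\lambda(H)$. A step with $U=\emptyset$ leaves it unchanged.

**The score in spectral form.** Consider a step with $U\ne\emptyset$, and let $d$ be the degrees in $B'$. Work with vectors $(f,c)$, where $f$ is defined on the active nodes of $B'$ and vanishes on $U_0$, and $c$ is the value at $o$. Define the quadratic forms

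$$A[f,c]=L_{B'}[f],\qquad W[f,c]=\sum_ud_u(f_u-c)^2,\qquad Q=A+\theta W.$$

The form $W$ is positive definite, because $U_0$ is nonempty. Choose a $Q$-orthonormal basis with $Ax_k=\mu_kWx_k$ and $0=\mu_0\le\mu_1\le\cdots$, starting with $x_0=e_o/\sqrt{\theta\,vol(B')}$.

A vector is orthogonal to $x_0$ exactly when $c$ is the $d$-weighted mean of $f$. In that case $W[f,c]=\mathrm{Var}_{B'}[f]$. Hence $\mu_1=\nu(B',K')$, where $\mu_1=\infty$ if the space has dimension one. Here, if $K'$ has no active node, requiring $f$ to vanish at one node is harmless, because we can add a constant to $f$.

The matrix $A+\sigma W$ is the Laplacian of $(B')^\sigma$ with the rows and columns of $U_0$ deleted. So $\Gamma_\sigma$ is the $J\times J$ block of

$$(A+\sigma W)^{-1}=\sum_k\frac{\mu_k+\theta}{\mu_k+\sigma}x_kx_k^\top.$$

Put $z_k=\Gamma_\theta^{-1/2}(x_k|_J)$. Then $\sum_{k\ge0}z_kz_k^\top$ is the identity. The term subtracted in $\Phi$ is exactly the contribution of $x_0$. Therefore

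$$\text{score}=\Big\|\sum_{k\ge1}\psi(\mu_k)z_kz_k^\top\Big\|.\tag{5}$$

**Part 1.** For $k\ge1$ we have $\mu_k\ge\lambda(H)\ge(1+\delta)\theta$. Thus $|\psi(\mu_k)|\le1$, and (5) is at most $1$.

**Part 2.** Along the chain, $\min(\nu,\theta)$ falls by at least $\delta\theta$. Choose a step where it falls by at least $\delta\theta/h$. With $\bar\nu=\min(\nu(B,K),\theta)$, this step has

$$\mu_1\le\bar\nu-\delta\theta/h.$$

We show that $z_1$ is not too short. Let $x=(f,0)$ be the $Q$-orthogonal projection of $x_1$ onto the vectors that vanish on $J$, and put $a=Q[x]$. The variational description of a Schur complement gives

$$\|z_1\|^2=\min\{Q[y]:y|_J=x_1|_J\}=1-a.$$

Suppose $a>0$. Extended by zero, $f$ vanishes on $K$. Its support therefore has the same degrees in $B$ as in $B'$. In particular $B$ is nonempty, so $vol(B')\le2\,vol(B)$.

Write $x=\sum_ky_kx_k$. Then $y_1=a$ and $\sum_ky_k^2=a$, so $y_0^2\le a-a^2$. Also $y_0^2/\theta=(d^\top f)^2/vol(B')$ and $W[x]=\sum_ky_k^2/(\mu_k+\theta)$. Consequently

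$$\mathrm{Var}_B[f]=W[x]-\frac{(d^\top f)^2}{vol(B)}\ \ge\ \frac{a^2}{\mu_1+\theta}-\frac{y_0^2}\theta\ \ge\ \frac{a(3a-2)}{\mu_1+\theta}.$$

The last inequality uses $\mu_1\le\theta$. On the other hand,

$$a=L_B[f]+\theta W[x]\ge(\bar\nu+\theta)\mathrm{Var}_B[f].$$

Together these give $3a-2\le(\mu_1+\theta)/(\bar\nu+\theta)$, which also holds when $a=0$. Hence

$$\|z_1\|^2=1-a\ge\frac{\bar\nu-\mu_1}{3(\bar\nu+\theta)}\ge\frac\delta{6h}.$$

Since $\psi(\mu_k)\ge-1$ for all $k$ and $\psi(\mu_1)\ge\rho$, the matrix in (5) has an eigenvalue of at least $\rho\|z_1\|^2-1\ge10$. ∎

### Proof of Theorem 3: Relative composite bound

Put $\delta=\epsilon/7$. We first bound the gaps of all prefixes of one list of edges. We then reduce each start time to a short list.

**Shared chains.** Let $e_1,\dots,e_q$ be a list with $q\le m^{O(1)}$ and weights in $[1,m^{O(1)}]$. Build a balanced binary tree on it. A tree node with range $[i,j]$ gets the piece whose graph is $e_1+\dots+e_{i-1}$ and whose terminals are the endpoints of $e_i,\dots,e_j$. Below leaf $j$, attach the piece $(e_1+\dots+e_j,\emptyset)$.

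Passing from a parent $(B,K)$ to a child adds a graph $\Delta$ on $K$ and shrinks the terminal set. If the volume condition fails, pass through

$$B+2^{-k}\Delta,\quad B+2^{-k+1}\Delta,\quad\dots,\quad B+\Delta,$$

where $k=O(\log m)$ and $2^{-k}vol(\Delta)\le vol(B)$. Shrink the terminal set only in the last of these steps. Every prefix now has a chain of at most $h=O(\log^2m)$ steps.

**Computing the scores.** Fix $\theta$, take the filter of Theorem 2, and put $\xi=100^{-p-1}$. For each shift $\sigma$ and each tree node $(B,K)$, we store an approximate Schur complement of $B^\sigma$ onto $o$ and the active terminals.

To obtain a child's matrix, add the Laplacian of $\Delta^\sigma$ to the parent's matrix and apply [12]. This is valid because $\Delta^\sigma$ touches no eliminated node, and the graph is connected through $o$. Using accuracy $\xi/O(\log m)$ at each level keeps the total error below $\xi$. Adding the appropriate multiple of $\Delta^\sigma$ to the parent's matrix also gives $\tilde S_\sigma\approx_\xi S_\sigma$ for every step.

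By [13], we obtain operators $\hat\Gamma_\sigma\approx_{2\xi}\Gamma_\sigma$. Use them to define $\hat\Phi$, computing the subtracted term exactly. Since $\Gamma_{\sigma_i}\preceq\Gamma_\theta$,

$$\|\Gamma_\theta^{-1/2}(\hat\Phi-\Phi)\Gamma_\theta^{-1/2}\|\le3\xi\sum_i|c_i|\le0.03.$$

Write $(\tilde S_\theta)_{JJ}=EE^\top$, where $E$ is the weighted incidence matrix restricted to the rows $J$. Then

$$\|E^\top\hat\Phi E\|=\max_{y\ne0}\frac{|y^\top\hat\Phi y|}{y^\top(EE^\top)^{-1}y},$$

which is within a factor $e^\xi$ of $\|\Gamma_\theta^{-1/2}\hat\Phi\Gamma_\theta^{-1/2}\|$. The power-method estimate of $\|E^\top\hat\Phi E\|$ is therefore below $2$ if the score is at most $1$, and above $4$ if the score is at least $10$.

A prefix *accepts* $\theta$ if all estimates on its chain are below $2$. By Theorem 2, acceptance implies $\lambda>(1-\delta)\theta$, and $\lambda\ge(1+\delta)\theta$ implies acceptance.

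By Cheeger's inequality, every nonzero gap is at least some $\lambda_0=m^{-O(1)}$. Try all thresholds $\lambda_0(1+\delta)^i\le2$ with $i\ge-1$. For each prefix, output $(1-\delta)$ times its largest accepted threshold, or $0$ if it accepts none. The output lies in $[(1-3\delta)\lambda,\lambda]$.

For one threshold, the work at a tree node is its range length times $100^{O(p)}(\log m)^{O(1)}$. We have $p=O(\delta^{-1/2}\log(\delta^{-1}\log m))$, and there are $O(\delta^{-1}\log m)$ thresholds. So all prefixes together cost

$$q\,(\epsilon^{-1}\log m)^{O(1/\sqrt\epsilon)}.\tag{6}$$

**Short lists.** We use the online leverage argument of [4]. Order the interactions of a dyadic block of timestamps by time. Let $L_j$ be the Laplacian of the first $j$ interactions, on the nodes of the block, and put $Q_j=L_j+n^{-2}\mathrm{Id}$. If interaction $j$ has weight $w_j$ and incidence vector $v_j$, put $\tau_j=w_jv_j^\top Q_j^{-1}v_j$.

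The nonzero eigenvalues of $L_j$ are at least $n^{-2}$, and effective resistances only decrease as edges are added. So $2\tau_j$ bounds the leverage of interaction $j$ in every prefix containing it. The determinant lemma gives $1-\tau_j=\det Q_{j-1}/\det Q_j$. Hence

$$\sum_j\tau_j\le\sum_j\ln\frac{\det Q_j}{\det Q_{j-1}}=O(n\log m).$$

All $\tau_j$ can be estimated within a constant factor in near-linear time. Run the same tree of Schur complements with constant total error, now joining $o$ to each node with the fixed weight $n^{-2}$. At leaf $j$, add interaction $j$ and compute its leverage in the resulting three-node graph.

Sample the interactions independently using these estimates. By the edge sampling theorem and a union bound, w.h.p. every prefix of the block is preserved up to $\approx_\delta$. W.h.p. only $O(n\delta^{-2}\log^2m)$ interactions remain. Their weights are polynomially bounded, since $\tau_j\ge m^{-O(1)}$. Processing all dyadic blocks costs $\tilde O(m)$.

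**The table.** For each start $s$, split $[s,T-1]$ into $O(\log T)$ dyadic blocks and concatenate their sampled lists. The resulting list has length $\tilde O(n/\delta^2)$. Its prefix up to time $t$ has a Laplacian that is $\approx_\delta$ that of $G^{[s,t]}$.

Comparing diagonal entries shows that the degrees, and hence the variances, agree within a factor $e^\delta$. So the two gaps agree within $e^{2\delta}$. Apply the prefix algorithm and multiply its outputs by $e^{-2\delta}$. The resulting bound satisfies

$$\lambda(I)\ge b(I)\ge(1-3\delta)e^{-4\delta}\lambda(I)\ge(1-\epsilon)\lambda(I).$$

A query is one binary search in the list for $s$. Summing (6) over the $T$ starts gives the stated time. ∎

### Proof of Corollary 1: Community guarantee

The pruning is valid because $\phi(C',I')\ge\eta(I')b(I')/2$ for every set $C'$.

If the active part of $G^I$ is disconnected, take one of its components as $C$. Otherwise, inverse iteration with a Laplacian solver [19] finds a vector of Rayleigh quotient at most $(1+\epsilon)\lambda(I)$ in time $\tilde O(m/\epsilon)$. By Cheeger's inequality, its best sweep cut has conductance at most $\sqrt{2(1+\epsilon)\lambda(I)}$. Some connected component of the side of smaller volume does at least as well, and we take it as $C$.

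Since $\lambda\le\bar b$, the choice of $I$ gives

$$\phi(C,I)\le\eta(I)\sqrt{2(1+\epsilon)\bar b(I)}\le\eta(I^*)\sqrt{2(1+\epsilon)\bar b(I^*)}.$$

Finally, $\lambda(I^*)\le2\varphi^*$. So $\bar b(I^*)$ is at most $2\varphi^*/(1-\epsilon)$ for Theorem 3, and at most $2\varphi^*+\epsilon$ for Theorem 1. ∎

### Proof of Theorem 4: Precision threshold

Let $H$ have $N$ edges and nodes $1,\dots,k$, none of them isolated. Put $\ell=2\lceil\log_2k\rceil+3$. We build a temporal graph on timestamps $-k,\dots,k$ such that, for $1\le i,j\le k$,

$$\lambda([-i,j])\ \begin{cases}\le\frac12&\text{if }i\text{ and }j\text{ have a common neighbor in }H,\\[2pt]\ge\frac12+\frac1{24\ell^2}&\text{otherwise.}\end{cases}$$

One query per edge of $H$ then solves the all-edges triangle problem.

**Construction.** There is one hub. For each node $x$ of $H$, make two identical copies of the following gadget. Its center is joined to the hub at time $0$ with weight $12$. The center is the parent of the roots of two balanced binary trees, called left and right. The leaves of each tree are the neighbors of $x$ in increasing order.

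Let a node $v$ of the right tree have smallest leaf $\alpha_v$ and largest leaf $\beta_v$. At time $\alpha_v$, add:

- a *tree edge* of weight $3$ from $v$ to its parent;
- a new pendant node at each end of that edge, attached with weight $1$;
- an edge from $v$ to the hub, of weight $6$ if $v$ is a leaf and $12$ otherwise.

If $\beta_v<k$, add weight $200\ell^2$ between $v$ and the hub at time $\beta_v+1$. The left tree is built in the same way, with all times negated. There are $\Theta(N)$ interactions.

Fix the interval $[-i,j]$. A right-tree node is *live* if $\alpha_v\le j\le\beta_v$, and *dead* if $\beta_v<j$. All other right-tree nodes are inactive. Use $i$ in place of $j$ for the left tree, and call the centers live. The live nodes of a gadget form a path with at most $\ell$ nodes. Both ends of this path are tree leaves exactly when $x$ is adjacent to both $i$ and $j$.

**The quadratic form.** Let $f$ vanish at the hub. Put $D[f]=\sum_ud_uf_u^2$ and $\mathcal E=L[f]-\frac12D[f]$. Let $g_u$ be the weight between $u$ and the hub, and let $u(y)$ be the neighbor of a pendant node $y$.

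A pendant edge contributes $\frac12(f_y-2f_u)^2-\frac32f_u^2$ to $\mathcal E$. A tree edge contributes $\frac32(f_u^2+f_v^2)-6f_uf_v$. Each tree edge comes with one pendant at each end, so

$$\mathcal E=\frac12\sum_y(f_y-2f_{u(y)})^2+\sum_u\frac{g_u}2f_u^2-6\sum_{\text{tree edges }uv}f_uf_v.\tag{7}$$

Restricted to one live path, the last two sums equal

$$3\sum_{\text{path edges }uv}(f_u-f_v)^2+\sum_u\gamma_uf_u^2.\tag{8}$$

Here $\gamma_u\ge3$ at an end that is not a tree leaf, and $\gamma_u=0$ at all other path nodes.

**A common neighbor $x$ exists.** In one gadget of $x$, set $f=1$ on the live path and $f=2$ on the pendants of that path. Use the negatives of these values in the second copy, and $0$ elsewhere. By (7) and (8), $\mathcal E=0$. By symmetry $d^\top f=0$, so $\mathrm{Var}[f]=D[f]$. The gap is at most $1/2$.

**No common neighbor exists.** Every live path has an end with $\gamma_u\ge3$. By Cauchy–Schwarz along the path from that end, (8) is at least $3\ell^{-2}$ times the sum of $f_u^2$ over the path.

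Each remaining tree edge $uv$ has a dead endpoint $v$, and

$$6|f_uf_v|\le\frac{f_u^2}{3\ell^2}+27\ell^2f_v^2.$$

A node has at most three tree edges, and a dead node has $g_v/2\ge100\ell^2$. Therefore

$$\mathcal E\ge\frac12\sum_y(f_y-2f_{u(y)})^2+\frac2{\ell^2}\sum_{\text{live}}f_u^2+19\ell^2\sum_{\text{dead}}f_u^2.$$

Live nodes have degree at most $24$, and dead nodes have degree at most $24+200\ell^2$. Each has at most three pendants, and $f_y^2\le2(f_y-2f_{u(y)})^2+8f_{u(y)}^2$. Hence

$$D[f]\le2\sum_y(f_y-2f_{u(y)})^2+48\sum_{\text{live}}f_u^2+(48+200\ell^2)\sum_{\text{dead}}f_u^2\le24\ell^2\,\mathcal E.$$

Any vector can be shifted to vanish at the hub without changing $L[f]$ or $\mathrm{Var}[f]$. Since $\mathrm{Var}[f]\le D[f]$, the gap is at least $\frac12+\frac1{24\ell^2}$. ∎
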